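# Density estimation on $\mathbb{R}_+^d$ from finitely many mixed sample moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the positive orthant is estimated when only the mixed sample moments of total degree at most $m$ of $n$ observations are available. The tails are assumed to be controlled, from above everywhere and from below on some cone, by a radial profile that is log-concave on the logarithmic scale. Over a $C^s$ neighborhood of a smooth density of this kind, the minimax $L_1$ error and root Mean Integrated Squared Error on compact boxes are of order $\sigma^{-s}+n^{-s/(2s+d)}$. Here $\sigma$ is a Carleman partial sum for the radius censored at its upper $m^d/n$ quantile. Consistent estimation is possible exactly when $\sigma\to\infty$, even if the population moments are infinite. For multivariate Pareto tails of index $a$ the critical degree is $n^{1/(2a+d)}$, so joint moments can recover a marginal density which its own moments cannot.

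*AMS subject classification:* primary 62G07; secondary 62G20, 44A60

*Keywords:* Mixed sample moments; Multivariate moment problem; Carleman's condition; Minimax rate; $L_1$-consistency

## 1. Introduction

Suppose that a sample of positive random vectors is known only through its moments. Mnatsakanov and Sarkisian (2012) obtained their varying kernel estimator on $\mathbb{R}_+$ by inserting empirical moments of negative order into an inversion formula; see also Mnatsakanov and Ruymgaart (2012), and Mnatsakanov (2011) for multivariate inversion. Their derivation starts from a moment-identifiable distribution. Yet the estimator works well for the two laws in their simulations, neither of which is identified by those moments. The log-normal law is indeterminate (Heyde, 1963), and the Gamma(2,1) law has infinite negative moments from order two on. Sample moments thus carry information that population moments do not. Their formula uses all of them, and it is natural to ask how many are needed.

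We answer this question in every dimension $d$, for the radially controlled tails described in Section 2. The answer depends on one number,
$$\sigma=1+\sum_{k=1}^m\big(\mathbf E\,\overline W^{\,k}\big)^{-1/(2k)},$$
where $\overline W$ is the radial variable censored at the level that about $m^d$ observations exceed. Moments of degree at most $m$ resolve the density down to the scale $1/\sigma$ and no further (Theorems 3.1, 4.1 and 4.2).

The main point is the exponent $d$ in the censoring level. For population moments, the usual sufficient conditions for determinacy reduce the problem to the marginals (Petersen, 1982; Schmüdgen, 2017). For sample moments this reduction can lose a power of $n$ (Corollary 5.1). On the line, $m$ extreme points are removed by a product of $m$ linear factors, a device familiar from Krylov methods (Axelsson and Lindskog, 1986; Kuijlaars, 2000). In dimension $d$ a polynomial of degree $m$ can vanish at about $m^d$ points, but its zero set may then cross the bulk of the data. We show that for random extreme points it can be kept away (Lemma 3.1). The lower bound shows that no more can be gained, although the moments are observed with infinite precision.

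The closest statistical results known to us concern compact support, where extreme points do not arise; see Barron and Sheu (1991) and, for vectors, Wu (2010). Recovery from exact or perturbed population moments is studied by Kong and Valiant (2017), Karapetyan et al. (2026) and Do and Dao (2026). Sample moments are used as data summaries in Gan et al. (2018). We have not found a sharp result for heavy-tailed random vectors in this literature.

Section 2 contains the assumptions and the estimator. Its Mean Squared Error (**MSE**) is bounded in Section 3. Section 4 gives the matching lower bound for the Mean Integrated Squared Error (**MISE**) and the criterion for $L_1$-consistency. Examples are worked out in Section 5.

## 2. Preliminaries and assumptions

Let $X_1,\dots,X_n$ be independent vectors with density $f$ on $\mathbb{R}_+^d=(0,\infty)^d$ and empirical measure $F_n$. Write $|x|=x_1+\dots+x_d$. The data are
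$$S_m=\Big(\frac1n\sum_{i=1}^nX_i^\alpha\Big)_{|\alpha|\le m},$$
and an estimator is any measurable function of $S_m$. The integers $n,m\ge1$ are arbitrary. Moments of negative order are covered by inverting each coordinate.

The tails are described by a profile $g>0$ on $\mathbb{R}_+$. We assume that $h(r)=r^dg(r)$ is a log-concave density with respect to the Haar measure:
$$\varphi(t)=-\log h(e^t)\ \text{ is convex},\qquad \int_0^\infty h(r)\,\frac{dr}{r}=1. \tag{2.1}$$
Let $W$ have density $h(r)/r$, and put
$$T=\inf\{t\ge1:\mathbf P(W>t)\le m^d/n\},\qquad \overline W=\min\{\max(W,1),T\},$$
$$\mu_k=\mathbf E\,\overline W^{\,k},\qquad \sigma=\sigma_{n,m}=1+\sum_{k=1}^m\mu_k^{-1/(2k)}\le m+1. \tag{2.2}$$

Fix an integer $s\ge1$, a compact box $J\subset\mathbb{R}_+^d$ with interior points, and a compact box $J'\subset\mathbb{R}_+^d$ containing $J$ in its interior. Fix also an open cone $\Gamma\subset\mathbb{R}_+^d$ that meets the interior of $J$. With constants $A,A_0\ge1$ and $M$, consider the conditions
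$$f(x)\le A_0\,g(|x|/A),\quad x\in\mathbb{R}_+^d, \tag{2.3}$$
$$\|f\|_{C^s(J')}\le M, \tag{2.4}$$
$$f(x)\ge A_0^{-1}g(A|x|),\quad x\in\Gamma. \tag{2.5}$$
The upper bounds use (2.3) and (2.4), and the lower bounds use (2.5). Positive constants $c,C,C_1,\dots$ may depend on all these fixed objects, but not on $n$, $m$ or $f$.

Let us define the estimator. Choose, as a measurable function of $S_m$, any probability measure $G_n$ on $[0,\infty)^d$ whose moments of degree at most $m$ are $S_m$. Such a choice exists, because the map from samples to $S_m$ is semialgebraic and so has a Borel right inverse on its image. For a measure $G$, let $\widetilde G$ be its image under $x\mapsto(\pm\sqrt{x_1},\dots,\pm\sqrt{x_d})$ with independent fair signs. Let $K$ be a real radial Schwartz function whose Fourier transform vanishes outside the unit ball and equals 1 near the origin. With $K_\tau(u)=\tau^dK(\tau u)$, put
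$$\widehat f_\tau(x)=\frac{(K_\tau*\widetilde G_n)(\sqrt x)}{\sqrt{x_1\cdots x_d}}, \tag{2.6}$$
where $\sqrt x$ is taken coordinatewise. This is a varying kernel estimator in which $G_n$ stands in for $F_n$.

We shall use the Remez inequality of Brudnyi and Ganzburg (1973). If $\Omega\subset\mathbb{R}^d$ is a convex body, $E\subset\Omega$ has positive volume and $p$ is a real polynomial of degree at most $\kappa$, then
$$\sup_\Omega|p|\le\big(4d\,\mathrm{vol}\,\Omega/\mathrm{vol}\,E\big)^{\kappa}\sup_E|p|. \tag{2.7}$$

By (2.1) there are $r_0\ge1$ and $\gamma\in(0,1]$ such that
$$h(r')\le(r/r')^\gamma h(r),\qquad r'\ge r\ge r_0. \tag{2.8}$$

**Lemma 2.1.** *(a) For each $\delta>0$ there is $C_\delta$ such that $nh(r)\le\delta m^d$ for $r\ge C_\delta T$. If $r_0\le r<T$, then $nh(r)\ge\gamma(T/r)^\gamma m^d$.*

*(b) There are $1\le b_1\le\dots\le b_m\le T$ with $\sum_kb_k^{-1/2}\le C\sigma$ and*
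$$h(r)\ge h(1)\,r^{-2}\prod_{k=1}^m(1+r/b_k)^{-1},\qquad 1\le r\le b_m.$$

**Proof.** For $r\ge r_0$, (2.8) gives $h(2r)\log2\le\mathbf P(W>r)\le h(r)/\gamma$. Since $\mathbf P(W>T)\le m^d/n$, with equality when $T>1$, part (a) follows from (2.8).

Let $y_k=\inf\{y\ge1:\varphi'_+(\log y)\ge k+1\}\le\infty$ and $b_k=\min(y_k,T)$. For $r\ge y_k$ we have $h(r)\le h(y_k)(y_k/r)^{k+1}$. Hence $\mu_k\le(1+\sup h)\,b_k^k$, which bounds the sum. For $1\le r<y_m$ we have $\varphi'_+(\log r)\le2+\#\{k\le m:y_k\le r\}$. Integrating with respect to $\log r$ gives the last inequality. □

## 3. Bias and MSE

At first, let us remove the extreme observations. All inequalities in the next lemma refer to $x\in[0,\infty)^d$.

**Lemma 3.1.** *Assume (2.3). There are $A_1$ and $m_0$ such that, for $m\ge m_0$ and $R\ge A_1T$, the following holds with probability at least $1-Ce^{-c\sqrt m}$. There is a real polynomial $q$ of degree at most $m/4$ such that*

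- *$q(X_i)=0$ whenever $|X_i|>R$;*
- *$|q(x)|\le2$ for $|x|\le R$;*
- *$|q(x)-1|\le Ce^{-c\sqrt m}$ for $|x|\le R/4$.*

**Proof.** Call $X_i$ extreme if $|X_i|>R$. Consider the projective map
$$y(x)=\Big(\frac{x_1}{|x|},\dots,\frac{x_{d-1}}{|x|},\frac{R}{|x|}\Big),$$
and denote its last coordinate by $t$. It sends the extreme points into a fixed convex body $\Omega$, the product of a simplex and $[0,1]$. Let $\nu$ be the probability measure on $\Omega$ with density proportional to $t^{\gamma-1}$. If $R\ge Ar_0$, then by (2.3) and (2.8) the image of $f\,1_{\{|x|>R\}}$ is at most $\epsilon_R\nu$, where $\epsilon_R=Ch(R/A)$.

Let $k$ be a large integer with $n\epsilon_R\le k^d/8$. With probability at least $1-(e/8)^{k^d}$ there are at most $k^d$ extreme points.

*Step 1. All sets of extreme points span a large volume.* For $1\le j\le k^d$ put
$$\kappa_j=\lceil dj^{1/d}\rceil,\qquad \lambda_j=L_0\sqrt k\,j^{1/(2d)},$$
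where $L_0\ge2d$ is a large constant. Then $\lambda_j\ge\kappa_j\ge\log j$. The polynomials of degree at most $\kappa=\kappa_j$ form a space of dimension greater than $j$. Equip it with the $L_2$ norm of the uniform law on $\Omega$. By (2.7),
$$\|p\|_2\le\sup_\Omega|p|\le(11d)^\kappa\|p\|_2.$$
Let $e(y)$ be the vector representing the functional $p\mapsto(11d)^{-\kappa}p(y)$, so that $\|e(y)\|_2\le1$. Let $\mathrm{Vol}(y_1,\dots,y_j)$ be the volume of the parallelepiped spanned by $e(y_1),\dots,e(y_j)$.

Given $y_1,\dots,y_{i-1}$, take $p$ with $\|p\|_2=1$ that vanishes at these points. The distance from $e(y)$ to the span of $e(y_1),\dots,e(y_{i-1})$ is at least $(11d)^{-\kappa}|p(y)|$. Since $\nu(E)\le C(\mathrm{vol}\,E)^\gamma$, (2.7) gives $\nu(|p|\le\delta)\le C\delta^{\gamma/\kappa}$. Thus $\int|p|^{-\gamma/(2\kappa)}d\nu\le C$. The volume is the product of the successive distances, so integrating one variable at a time yields
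$$\int\mathrm{Vol}^{-\gamma/(2\kappa)}\,d\nu^{\otimes j}\le C^j.$$

Put $z=k^d/j\ge1$. By Markov's inequality and a union bound, the probability that some $j$ extreme points have $\mathrm{Vol}<e^{-j\lambda_j}$ is at most
$$\binom nj\epsilon_R^j\,C^j\exp\Big(-\frac{\gamma j\lambda_j}{2\kappa_j}\Big)\le\Big\{eCz\exp\Big(-\frac{\gamma L_0}{4d}z^{1/(2d)}\Big)\Big\}^j\le e^{-jz^{1/(2d)}}\le e^{-\sqrt k},$$
provided that $L_0=L_0(d,\gamma)$ is large. We exclude these events for all $j\le k^d$.

*Step 2. Half of any such set can be removed.* Let $E$ consist of $j$ extreme points, and write $\lambda=\lambda_j$, $\kappa=\kappa_j$. As long as some vector $e(y)$ lies at distance less than $e^{-2\lambda}$ from the span of the other remaining ones, discard it. Each such step multiplies the volume by more than $e^{2\lambda}$, and the volume never exceeds 1. So the procedure stops at a set $E'$ of more than $j/2$ points.

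The dual basis of the remaining vectors provides Lagrange polynomials for $y(E')$ that are bounded by $e^{2\lambda}$ on $\Omega$. Put $N=\lceil9\lambda\rceil$. It follows that there is $p$ of degree at most $\kappa$ with
$$p=t^{N+\kappa}\ \text{ on } y(E'),\qquad \sup_\Omega|p|\le je^{2\lambda}\le e^{3\lambda}.$$
The function $r(x)=(|x|/R)^\kappa p(y(x))$ is a polynomial in $x$ of degree at most $\kappa$. For $t\ge1$, Chebyshev's growth bound in the variable $t$ gives $|p|\le(4t)^\kappa e^{3\lambda}$. Therefore $|r(x)|\le e^{5\lambda}$ for $|x|\le R$. The polynomial
$$q_E(x)=1-(|x|/R)^Nr(x)$$
has degree at most $11\lambda$ and vanishes on $E'$. It satisfies $|q_E|\le e^{6\lambda}$ for $|x|\le R$, and $|q_E-1|\le e^{-\lambda}\le e^{-\sqrt k}$ for $|x|\le R/2$.

*Step 3. Iteration.* Apply Step 2 to all extreme points, then to those not yet removed, and so on. This is legitimate because Step 1 holds for all subsets at once. The sizes at least halve, so there are at most $1+d\log_2k$ stages, and the corresponding $\lambda$'s add up to at most $C_1k$. The product $q_0$ of the factors has degree at most $11C_1k$ and vanishes at every extreme point. Moreover,
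$$|q_0|\le e^{6C_1k}\ \text{ for } |x|\le R,\qquad |q_0-1|\le Ce^{-\sqrt k/2}\ \text{ for } |x|\le R/2.$$

Let $N'=\lceil32(6C_1+1)k\rceil$, and let $\chi(v)$ be the polynomial equal to $\mathbf P\{\mathrm{Bin}(N',v)\le3N'/8\}$ on $[0,1]$. By Hoeffding's inequality, $\chi$ is within $e^{-(6C_1+1)k}$ of 1 on $[0,1/4]$ and of 0 on $[1/2,1]$. Then $q(x)=\chi(|x|/R)\,q_0(x)$ has the three required properties and degree at most $C_2k$, where $C_2$ depends only on $d$ and $\gamma$. Finally, take $k=\lfloor m/(4C_2)\rfloor$. By Lemma 2.1(a), the requirement $n\epsilon_R\le k^d/8$ holds when $A_1$ is large. □

Next we show that, after smoothing, $G_n$ is almost indistinguishable from $F_n$.

**Lemma 3.2.** *Assume (2.3). There is $c_*>0$ such that for $1\le\tau\le c_*\sigma$, $x\in J$ and every $p>0$,*
$$\mathbf E\big|K_\tau*(\widetilde G_n-\widetilde F_n)(\sqrt x)\big|^2\le C_p\,\tau^{-p}.$$

**Proof.** The quantity under the expectation is at most $C\tau^{2d}$. We may therefore assume that $\sigma$, and hence $m$, is large, and work on the event of Lemma 3.1. Take $R=A_2T$, where $A_2\ge A_1$ is so large that $\sqrt R/2\ge1+\max_J\sqrt{|x|}$.

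Put $\nu_1=q^2G_n$ and $\nu_2=q^2F_n$. These measures have the same moments up to degree $N=\lfloor m/2\rfloor$. Also $\nu_2\le4F_n1_{\{|x|\le R\}}$, so both have mass at most 4. On $\{|x|\le R/4\}$ the factor $q^2$ is within $Ce^{-c\sqrt m}$ of 1. Outside this set the argument of $K_\tau$ has length at least 1. Consequently
$$|K_\tau*(\widetilde G_n-\widetilde\nu_1)(\sqrt x)|+|K_\tau*(\widetilde F_n-\widetilde\nu_2)(\sqrt x)|\le C\tau^de^{-c\sqrt m}+C_p\tau^{-p}. \tag{3.1}$$

Define $M_{2j}=(2AA_2)^j\mu_j$ for $j\ge0$, with $\mu_0=1$, and $M_{2j+1}=(M_{2j}M_{2j+2})^{1/2}$. The ratios $\rho_j=M_{j-1}/M_j$ are nonincreasing and at most 1. Carleman's inequality $\sum_j(a_1\cdots a_j)^{1/j}\le e\sum_ja_j$, applied to $a_j=(\mu_{j-1}/\mu_j)^{1/2}$, gives
$$\Sigma:=\sum_{j=1}^{2N}\rho_j\ge c\sum_{j=1}^N\mu_j^{-1/(2j)}\ge c\sigma.$$
By (2.3), the variable $Z=8\sum_{j=0}^NM_{2j}^{-1}\int_{|x|\le R}|x|^j\,dF_n$ has $\mathbf EZ\le C$.

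Let $\phi(\xi)$ be the Fourier transform of $\widetilde\nu_1-\widetilde\nu_2$ along a unit direction. For $j\le2N$ we have $\phi^{(j)}(0)=0$ and $\sup|\phi^{(j)}|\le ZM_j$; for odd $j$ this uses the Cauchy–Schwarz inequality. We now follow Bang (1953). Say that $\xi$ has index $l$ if
$$|\phi^{(j)}(\xi)|\le Ze^{j-l}M_j,\qquad 0\le j\le l.$$
If $\xi$ has index $l$ and $|v|\le\rho_l/e$, Taylor's formula with remainder of order $l$ gives, for $j<l$,
$$|\phi^{(j)}(\xi+v)|\le Z\sum_{i=0}^{l-j}e^{j+i-l}M_{j+i}\frac{|v|^i}{i!}\le Ze^{j-l+1}M_j.$$
So $\xi+v$ has index $l-1$. The origin has index $2N$. Descending to the index $\lfloor\Sigma/2\rfloor$, we find $|\phi(\xi)|\le Ze^{1-\Sigma/2}$ for $|\xi|\le\Sigma/(2e)$.

For small $c_*$, Fourier inversion now gives $|K_\tau*(\widetilde\nu_1-\widetilde\nu_2)|\le C\tau^d\min(1,Ze^{-c\sigma})$. The expected square of this bound is at most $C\tau^{2d}e^{-c\sigma}$. Together with (3.1) and $\tau\le c_*\sigma\le c_*(m+1)$, this proves the lemma. □

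The symmetrized observations have density $\widetilde f(u)=|u_1\cdots u_d|\,f(u_1^2,\dots,u_d^2)$. Under (2.4) it is of class $C^s$ near $\sqrt x$, uniformly in $x\in J$. All moments of $K$ of positive order vanish and $K$ decays rapidly. Hence Taylor's formula gives, for $\tau\ge1$,
$$|K_\tau*\widetilde f-\widetilde f|(\sqrt x)\le C\tau^{-s},\qquad \mathbf{Var}\{K_\tau*\widetilde F_n(\sqrt x)\}\le\frac{K_\tau^2*\widetilde f(\sqrt x)}n\le\frac{C\tau^d}n.$$
Combining these bounds with Lemma 3.2, we obtain the following result. (If $c_*\sigma<1$, it holds because $\widehat f_1$ and $f$ are bounded on $J$.)

**Theorem 3.1.** *Assume (2.1), (2.3) and (2.4), and let $\tau=\max\{1,c_*\min(\sigma,n^{1/(2s+d)})\}$. Then, for all $n$ and $m$ and any choice of $G_n$,*
$$\sup_{x\in J}\mathbf{MSE}\{\widehat f_\tau(x)\}\le C\big(\sigma^{-2s}+n^{-2s/(2s+d)}\big).$$

## 4. MISE and $L_1$-consistency

### 4.1. Minimax rate of convergence

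Fix a density $f_0$ satisfying (2.5) and a number $\varepsilon\in(0,1]$, on which the constants may now depend. Let $\mathcal F$ be the class of densities $f$ with
$$|f-f_0|\le\varepsilon f_0,\qquad \|f-f_0\|_{C^s(\mathbb{R}_+^d)}\le\varepsilon.$$
We shall move the observations in a small cell and compensate in other cells, so that $S_m$ does not change. The compensation rests on a sampling inequality for polynomials.

For $l\in\mathbb N^d=\{1,2,\dots\}^d$ let $Q_l=2l+[0,1]^d$. Fix $j^*\in\mathbb N^d$ and put $D_l=\|l-j^*\|_\infty$. Let $\eta>0$. Let $\mathcal V$ be a finite list of positive numbers with $\sum_{v\in\mathcal V}1/v\le\eta$, which contains $4m$ copies of $\rho=12m/\eta$. Define
$$\omega(y)=\frac12\sum_{i=1}^d\sum_{v\in\mathcal V}\log\Big(1+\frac{(y_i-2j_i^*)^2}{v^2}\Big),\qquad \omega_l=\omega(2l),\qquad \|P\|=\sup_{\mathbb{R}^d}|P|e^{-\omega}.$$
Note that $|\omega(y)-\omega(y')|\le\eta\|y-y'\|_1$. Given $\varepsilon_1>0$ and an integer $L$, attach to each $j\in\mathbb N^d$ with $D_j\le2\rho+1$ the block
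$$B_j=j+\{0,\dots,Lk_j-1\}^d,\qquad k_j=\lfloor\varepsilon_1\omega_j\rfloor+1.$$

**Lemma 4.1.** *There are $L\ge8d$, $\eta$ and $\varepsilon_1$, depending only on $d$, with the following property. Let a finite set $\mathcal A\subset\mathbb N^d$ contain at least half of every block, and let $\xi_l\in Q_l$, $l\in\mathcal A$, be arbitrary. If a real polynomial $P$ is even and of degree at most $2m$ in each variable, then*
$$\|P\|\le C\max_{l\in\mathcal A}|P(\xi_l)|e^{-3\omega_l/4}. \tag{4.1}$$
*Moreover, $|P|+|\partial_1P|\le C\|P\|e^{\omega_l}$ on every $Q_l$.*

**Proof.** We use local Taylor approximation, as in Kovrijkine (2001), and a discrete Remez argument, as in Yomdin (2011).

For real $y$, $e^{\omega(y)}$ is the modulus of $\prod_i\prod_v\{1\pm\mathrm i(y_i-2j_i^*)/v\}$, whatever sign is chosen for each $i$. Choose the signs so that the zeros avoid prescribed half-planes, and apply the maximum principle in each variable. This gives
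$$|P(t+z)|\le\|P\|\,e^{\omega(t)+\eta\|z\|_1},\qquad t\in\mathbb{R}^d,\ z\in\mathbb C^d. \tag{4.2}$$
Cauchy's estimate yields the last assertion of the lemma.

The supremum $\|P\|$ is attained at a point $t$ with $t_i\ge0$ and $|t_i-2j_i^*|\le4\rho$ for all $i$. Indeed, reflecting a negative coordinate preserves $P$ and does not increase $\omega$. Further, let $|y_i-2j_i^*|=w\rho$ with $w\ge4$. Then $|P|$ exceeds its maximum over $|y_i-2j^*_i|\le\rho$ by a factor of at most $(2w)^{2m}$, while $e^\omega$ exceeds its own by a factor of at least $\{(1+w^2)/2\}^{2m}$, which is larger.

Put $j_i=\lfloor t_i/2\rfloor+1$ and $k=k_j$. The cubes $Q_l$, $l\in B_j$, lie in $Q=t+[0,4Lk]^d$. Let $\Pi$ be the Taylor polynomial of $P$ at $t$ of degree $k$. Suppose that $\beta=4edL\eta\le1/2$. By (4.2) and Cauchy's estimates along complex lines, the homogeneous term of degree $i>k$ is at most $\beta^i|P(t)|$ on $Q$. Therefore
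$$|\Pi(\xi_l)|\le H:=\max_{l'\in\mathcal A\cap B_j}|P(\xi_{l'})|+2\beta^{k+1}|P(t)|,\qquad l\in\mathcal A\cap B_j.$$

By Wongkew (1993), the $\delta$-neighborhood of the part of the zero set of a nonzero polynomial of degree $\kappa$ lying in a ball of radius $r$ has volume at most $C_d\sum_{i=1}^d(\kappa\delta)^ir^{d-i}$. So, if $\Pi$ is not constant, the set $\{\Pi^2=H^2\}$ meets at most $CL^{d-1}k^d$ of our cubes. Fix $L$ so that this is at most $(Lk)^d/4$. Then $|\Pi|\le H$ throughout at least $(Lk)^d/4$ unit cubes. By (2.7),
$$|P(t)|=|\Pi(t)|\le C_0^kH,\qquad C_0=4^{d+2}d,$$
and this is also true for constant $\Pi$. Fix $\eta$ so that $\beta C_0\le1/2$. We get $|P(t)|\le2C_0^k|P(\xi_l)|$ for some $l\in\mathcal A\cap B_j$.

The oscillation of $\omega$ on $Q$ is at most $k$. Thus $\|P\|\le2(eC_0)^k|P(\xi_l)|e^{-\omega_l}$ and $\omega_l\ge(k-1)/\varepsilon_1-k$. The choice $1/\varepsilon_1=1+4\log(eC_0)$ makes $(eC_0)^k\le Ce^{\omega_l/4}$, and (4.1) follows. □

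Now let us construct a prior on $\mathcal F$. A linear change of variables does not affect the information in $S_m$. We use one to map a simplicial subcone of $\Gamma$ onto the orthant, and we replace $J$ by a small box inside its image. We may then assume the following for some $x_0>0$ and $A'$:

- $J\subset(2x_0,\infty)^d$;
- $f_0$ is bounded away from zero on bounded subsets of $[x_0,\infty)^d$;
- $f_0(x)\ge c\,g(A'|x|)$ on $[x_0,\infty)^d$ for large $|x|$.

For $0<\Delta\le1$, let the cell $I_l$ be the image of $Q_l$ under $x_i=x_0+\Delta^2y_i^2$. Its sides are $w_{l,i}=(4l_i+1)\Delta^2$. Put
$$c_l=\min(1,\inf_{I_l}f_0),\qquad \pi_l=c_l\,\mathrm{vol}\,I_l,\qquad a_l=\varepsilon_0\min(1,w_{l,1},\dots,w_{l,d})^s.$$
Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to 1 on a set $\Psi$ of volume $1/2$.

Given $\theta=(\theta_l)$ with $|\theta_l|\le1$, generate an observation as follows. With probability $\pi_l$ it receives the label $l$. In that case we draw $U$ uniformly from $[0,1]^d$, add $a_l\theta_l\psi(U)$ to its first coordinate, and map the unit cube onto $I_l$ by translation and coordinatewise scaling. With the remaining probability it is drawn from the density proportional to $f_0-\sum_lc_l1_{I_l}$.

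Let $f_\theta$ be the resulting density. A displacement by $t\psi$ changes the uniform density by $O(|t|)$ in $C^s$, and only on the support of $\psi$. Hence $f_\theta\in\mathcal F$ for small $\varepsilon_0$. If $\phi_l$ is the first coordinate of $I_l$ rescaled to $[0,1]$, then
$$\int_{I_l}\phi_l\,(f_\theta-f_0)=\pi_la_l\theta_l\int\psi. \tag{4.3}$$
Let the $\theta_l$ be independent with density $\varpi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This prior depends on $\Delta$, but not on $n$ or $m$.

**Lemma 4.2.** *There are $B$ and $n_0$ with the following property. Let $n\ge n_0$, $\sigma\le\bar\sigma\le n^{1/(2s+d)}$ and $\Delta=1/(B\bar\sigma)$. Then, for every cell $I_{j^*}\subset J$ and every function $\hat\theta$ of $S_m$,*
$$\mathbf E(\hat\theta-\theta_{j^*})^2\ge c.$$

**Proof.** *Step 1. The weight.* Note that $c/\Delta\le j_i^*\le C/\Delta$. Whatever the list $\mathcal V$, we have $k_j\le Cm$, so all blocks lie in $\{D_l\le C_3m\}$. Only such $l$ are considered.

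Call $l$ *near* if $\Delta\|l\|_\infty\le C_4$ and *far* otherwise, where $C_4$ is large. For near $l$ we have $c_l\ge c$. For far $l$ we have $\|l\|_\infty/2\le D_l\le\|l\|_\infty$, and $r_l=A'\max_{I_l}|x|$ satisfies
$$c_l\ge c\,g(r_l),\qquad \max(r_0,c\Delta^2D_l^2)\le r_l\le C_5\Delta^2D_l^2\le Cb_m/B^2. \tag{4.4}$$
The last inequality holds because $mb_m^{-1/2}\le C\sigma$ by Lemma 2.1(b).

Put $\zeta=1-1/(2d)$. Let $\mathcal V$ consist of

- $4m$ copies of $\rho$;
- the numbers $C_6i^{1/\zeta}$, $i\le m$;
- eight copies of each number $(b_k/C_5)^{1/2}/\Delta$, $k\le m$.

For large $C_6$ and $B$, each group contributes at most $\eta/3$ to $\sum1/v$. The first two groups give
$$\omega_l\ge c(D_l^\zeta+D_l^2/m)-C,\qquad k_j\ge c(D_j^\zeta+D_j^2/m). \tag{4.5}$$
For far $l$ the third group gives $\omega_l\ge4\sum_k\log(1+r_l/b_k)$. With (4.4) and Lemma 2.1(b) we conclude that, for near and far $l$,
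$$1/c_l\le C(1+D_l)^{2d+4}e^{\omega_l/4}. \tag{4.6}$$

*Step 2. Most cells are occupied.* Call $l\in B_j$ *inner* if $l\ne j^*$ and $l_i\ge j_i+k_j$ for all $i$. Since $L\ge8d$, at least three quarters of each block are inner. We claim that $n\pi_l$ exceeds any prescribed constant for all inner $l$, if first $B$ and then $n_0$ are taken large.

Let $l$ be near. For each $i$, either $j_i\ge j_i^*/2$ or $D_j\ge j_i^*/2$. In both cases $l_i\ge c\Delta^{-\zeta}$, by (4.5). So $n\pi_l\ge cn\Delta^{d+1/2}$, which is large for $n\ge n_0(B)$.

Let $l$ be far. From $D_l\le D_j+Lk_j$, $k_j\le Cm$ and (4.5), we obtain $l_i\ge k_j\ge cD_l^2/m$ for all $i$. One of the $l_i$ is at least $D_l$. By (4.4) and Lemma 2.1(a),
$$n\pi_l\ge cn\,g(r_l)\,\Delta^{2d}D_l\,(D_l^2/m)^{d-1}\ge c\,\frac{nh(r_l)}{m^d}\ge cB^{2\gamma}.$$
This proves the claim.

Let $\mathcal A$ be the set of $l\ne j^*$ for which at least $n\pi_l/4$ observations have label $l$ and $U\in\Psi$. By Chebyshev's inequality, an inner $l$ fails to be in $\mathcal A$ with probability at most $8/(n\pi_l)\le\delta$, where $\delta$ is as small as we wish. Multinomial counts satisfy $\mathbf P(N_i\le t_i\text{ for all }i)\le\prod_i\mathbf P(N_i\le t_i)$ (Mallows, 1968). Hence $\mathcal A$ contains less than half of $B_j$ with probability at most $(2\delta^{1/4})^{(Lk_j)^d}$. By (4.5), these probabilities add up to at most $1/4$ when $\delta$ is small.

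So, with probability at least $1/2$, Lemma 4.1 applies to $\mathcal A$ and at most $4n\pi_{j^*}$ observations have label $j^*$. This event does not involve $\theta$. We condition on labels and $U$'s belonging to it, on the unlabeled observations, and on all $\theta_l$ with $l\notin\mathcal A\cup\{j^*\}$.

*Step 3. A motion that preserves the moments.* For a polynomial $p$ of degree less than $m$, put
$$\Lambda_lp=w_{l,1}a_l\sum_{i:\ \text{label } l}\psi(U_i)\,p(X_i),\qquad z_l=\Lambda_l1.$$
If $\deg\phi\le m$, the derivative of $\sum_i\phi(X_i)$ with respect to $\theta_l$ is $\Lambda_l(\partial_1\phi)$. The functional $\Lambda_l$ depends on $\theta$ only through $\theta_l$, and $z_l$ does not depend on $\theta$. Write $\Lambda_l'=\partial\Lambda_l/\partial\theta_l$, $\Lambda_*=\Lambda_{j^*}$ and $z_*=z_{j^*}$.

Let $P(y)$ be $p(x)$ with $x_i=x_0+\Delta^2y_i^2$. By the mean value theorem, $\Lambda_lp=z_lP(\xi_l)$ for some $\xi_l\in Q_l$. With $\delta_l=e^{-3\omega_l/4}/z_l$, (4.1) gives
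$$\|P\|^2\le C\sum_{l\in\mathcal A}(\delta_l\Lambda_lp)^2.$$
So the quadratic form $\mathsf A=\sum_{l\in\mathcal A}\delta_l^2\Lambda_l\Lambda_l^\top$ is positive definite for every $\theta$. Denote by $|\Lambda|_\circ=(\Lambda^\top\mathsf A^{-1}\Lambda)^{1/2}$ the dual norm. On $I_l$ we have $w_{l,1}|\partial_1p|\le\frac54|\partial_1P|$. The last assertion of Lemma 4.1 therefore yields
$$|\Lambda_*|_\circ\le Cz_*,\qquad |\Lambda_l'|_\circ\le Cz_le^{\omega_l}.$$
Also $\delta_l|\Lambda_l|_\circ\le1$, by the definition of $\mathsf A$.

Define $V_{j^*}=1$ and $V_l=-\delta_l^2\Lambda_l^\top\mathsf A^{-1}\Lambda_*$ for $l\in\mathcal A$. Then $\sum_lV_l\Lambda_l=0$, so the smooth vector field $V=\sum_lV_l\,\partial/\partial\theta_l$ annihilates $S_m$. Differentiating $\Lambda_l$ and $\mathsf A^{-1}$, we find for $l\in\mathcal A$
$$|V_l|\le\delta_l|\Lambda_*|_\circ,\qquad \Big|\frac{\partial V_l}{\partial\theta_l}\Big|\le3\delta_l^2\,|\Lambda_l'|_\circ\,|\Lambda_*|_\circ.$$
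Both are at most $C(z_*/z_l)e^{-\omega_l/2}$. Since $w_{j^*,i}\le(1+D_l)w_{l,i}$, the bounds on the counts give $z_*/z_l\le16(1+D_l)^{d+1+s}/c_l$. By (4.6) and (4.5),
$$\sum_{l\in\mathcal A}\Big(|V_l|+\Big|\frac{\partial V_l}{\partial\theta_l}\Big|\Big)\le C\sum_l(1+D_l)^Ce^{-cD_l^\zeta}\le C. \tag{4.7}$$

*Step 4. Integration by parts.* We argue as in the van Trees inequality (Gill and Levit, 1995). If $\hat\theta$ is a smooth function of $S_m$, then $V(\theta_{j^*}-\hat\theta)=1$. Since $\varpi(\pm1)=0$, we have conditionally
$$1=-\mathbf E\Big[(\theta_{j^*}-\hat\theta)\sum_l\Big(\frac{\partial V_l}{\partial\theta_l}+V_l\,\frac{\varpi'(\theta_l)}{\varpi(\theta_l)}\Big)\Big].$$
The density $\varpi$ has finite Fisher information, so by (4.7) the sum has $L_2$ norm at most $C$. The Cauchy–Schwarz inequality bounds the conditional risk below by $C^{-2}$. Smooth functions are dense in $L_2$ of the conditional law of $S_m$, so the bound extends to all $\hat\theta$. The event of Step 2 has probability at least $1/2$, and the lemma follows. □

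**Theorem 4.1.** *Assume (2.1), and let $f_0$ satisfy (2.3)–(2.5). For $p=1,2$ and all $n,m\ge1$,*
$$c\big(\sigma^{-s}+n^{-s/(2s+d)}\big)\le\inf_{\widehat f}\ \sup_{f\in\mathcal F}\Big(\mathbf E\int_J|\widehat f-f|^p\Big)^{1/p}\le C\big(\sigma^{-s}+n^{-s/(2s+d)}\big),$$
*where the infimum is over all estimators based on $S_m$.*

**Proof.** The members of $\mathcal F$ satisfy (2.3) and (2.4) with common constants, so Theorem 3.1 gives the upper bound.

For the lower bound it suffices to take $p=1$. The bound $cn^{-s/(2s+d)}$ holds even if the whole sample is observed, by Assouad's lemma applied to the usual bumps inside $J$ (Tsybakov, 2009, Chapter 2). It settles the cases $n<n_0$ and $\sigma>n^{1/(2s+d)}$.

Otherwise apply Lemma 4.2 with $\bar\sigma=\sigma$. For each cell $I_j\subset J$, substitute $\widehat f$ for $f_\theta$ in (4.3), solve for $\theta_j$, and truncate to $[-1,1]$. The resulting $\hat\theta_j$ satisfies
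$$\int_{I_j}|\widehat f-f_\theta|\ge\tfrac12\pi_ja_j|\hat\theta_j-\theta_j|\ge c\Delta^{d+s}(\hat\theta_j-\theta_j)^2.$$
For large $B$ there are at least $c\Delta^{-d}$ such cells. Hence the Bayes risk is at least $c\Delta^s\ge c\sigma^{-s}$. □

### 4.2. $L_1$-consistency

Let $m=m_n$ be any sequence of positive integers.

**Theorem 4.2.** *Assume (2.1).*

*(i) If $\sigma_{n,m_n}\to\infty$, there are estimators based on $S_{m_n}$ with $\mathbf E\int_{\mathbb{R}_+^d}|\widehat f-f|\to0$ for every density $f$ satisfying (2.3). No smoothness is required.*

*(ii) If $\sigma_{n,m_n}\not\to\infty$ and $f_0$ satisfies (2.5), then no sequence of estimators of the distribution based on $S_{m_n}$ converges weakly in probability to the true one at every $f\in\mathcal F$.*

**Proof.** (i) Take $\tau=\min(\sigma,n^{1/d})^{1/2}$, and let $f_n^\circ$ be (2.6) with $F_n$ in place of $G_n$. Its $L_1$ error equals $\|K_\tau*\widetilde F_n-\widetilde f\|_{L_1}$. By Jensen's inequality, the mean of this error is at most that of an ordinary kernel estimator of $\widetilde f$. The latter tends to zero for every density, since $\tau\to\infty$ and $n/\tau^d\to\infty$ (Devroye and Györfi, 1985, Chapter 3, applied to the positive and negative parts of $K$).

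By Lemma 3.2, $\mathbf E\int_J|\widehat f_\tau-f_n^\circ|\to0$ for every compact box $J$, uniformly over (2.3). The same is then true along boxes $J_n$ that increase to $\mathbb{R}_+^d$ slowly enough. The estimator $\widehat f_\tau1_{J_n}$ has the required property.

(ii) Along a subsequence, $\sigma\le\bar\sigma$ for a fixed $\bar\sigma$. Use the prior with $\Delta=1/(B\bar\sigma)$, which is the same for all $n$, and fix a cell $I_j\subset J$. The cells are separated. So, by (4.3), $\theta_j$ is an affine function of the integral of a bounded continuous function against $f_\theta$. Weak consistency at every $f_\theta$ would give estimators $\hat\theta_j\in[-1,1]$ converging in probability to $\theta_j$ for every $\theta$. By bounded convergence their Bayes risk would tend to zero, contrary to Lemma 4.2. □

**Remark 4.1.** For fixed $m$, the number $\sigma_{n,m}$ decreases as $n$ grows, and its limit is the ordinary Carleman partial sum. A larger sample has more extreme points, and they use up the available moments. This explains why sample moments can succeed where population moments fail.

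## 5. Examples

Let $t_k\ge1$ be the smallest number with $\mathbf P(W>t_k)\le e^{-k}$. Then $\min(T,t_k)/e\le\mu_k^{1/k}\le T$ and $\mu_k\le\mathbf E\max(1,W)^k$. These inequalities determine the order of $\sigma$ for the profiles in Table 1. The last two columns follow from Theorems 4.2 and 4.1.

**Table 1.** The order of $\sigma$ for $m^d\le n$, and the degree that is necessary and sufficient for consistency and for the full-sample **MISE** rate $n^{-4/(d+4)}$ when $s=2$.

| $g(r)$, up to a constant | Order of $\sigma$ | Consistency | Full-sample rate |
|---|---|---|---|
| $(1+r)^{-a-d}$, $a>0$ | $1+m(m^d/n)^{1/(2a)}$ | $m\gg n^{1/(2a+d)}$ | $m\gtrsim n^{\frac{2a+d+4}{(2a+d)(d+4)}}$ |
| $r^{-d}e^{-(\log r)^2/2}$ | $1+m\,e^{-\sqrt{\log(n/m^d)/2}}$ | $m\gg e^{\sqrt{(\log n)/2}}$ | $m\gtrsim n^{\frac1{d+4}}e^{\sqrt{2(\log n)/(d+4)}}$ |
| $e^{-r^\beta}$, $\beta>0$ | $\sum_{k\le m}k^{-1/(2\beta)}+m\{\log(en/m^d)\}^{-1/(2\beta)}$ | $m\to\infty$ if $\beta\ge\frac12$; $m\gg(\log n)^{1/(2\beta)}$ if $\beta<\frac12$ | $m\gtrsim n^{\frac1{d+4}}(\log n)^{1/(2\beta)}$ |

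The first row covers the multivariate Pareto and folded Student densities. With $d=1$, the table also describes the two examples of Mnatsakanov and Sarkisian (2012). The log-normal law is invariant under inversion and belongs to the second row. The reciprocal of a Gamma(2,1) variable has a Pareto tail with $a=2$. In that case the thresholds for the number of negative sample moments are $n^{1/5}$ for consistency and $n^{9/25}$ for the rate $n^{-4/5}$.

Finally, the multivariate problem cannot be reduced to the marginals.

**Corollary 5.1.** *Let $d\ge2$, let $f_0$ be proportional to $(1+|x|)^{-a-d}$, and let*
$$n^{1/(2a+d)}\ll m_n=O(n^{1/(2a+1)}).$$
*Then $f$, and hence its first marginal, can be estimated $L_1$-consistently from $S_{m_n}$ at every density $f\le2f_0$. No estimator based on the first $m_n$ sample moments of the first coordinate is weakly consistent for that marginal at every such $f$.*

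**Proof.** The first claim is Theorem 4.2(i). The first marginal of $f_0$ is $f_{0,1}(t)=a(1+t)^{-a-1}$. Every density $f_1\le2f_{0,1}$ is the first marginal of $f_0(x)f_1(x_1)/f_{0,1}(x_1)\le2f_0(x)$. So Theorem 4.2(ii) with $d=1$ gives the second claim. □

Some angular spread of the tails is needed for this gain, since the mixed moments of a law carried by a ray reduce to univariate ones. Our matching bounds do not cover heavy tails concentrated near the axes, such as those of independent Pareto coordinates. We have also assumed exact arithmetic, and the numerical computation of $G_n$ is a separate problem.
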